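# What a Data Schedule Is Worth: Near-Tight Stage–Sample Trade-offs for Loss Reweighting on Convex Data Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent pretraining experiments suggest that loss reweighting on a stationary mixture can replace a multi-stage data schedule, and that good weights can be found within a single run. We determine how far this holds in stochastic convex optimization. There are $K$ equally exposed domains with convex losses on a unit ball of arbitrary dimension. Their optimal losses are unknown, but some model is within $\delta\varepsilon$ of all of them, where $\delta\le1/20$. Each sample gives one unbiased loss and gradient, with second moment at most $\sigma^2$, at parameters chosen before its domain is drawn. For $\varepsilon\le\sigma/100$, we prove that reaching excess loss $\varepsilon$ on every domain with $r\le K$ stages takes, in the worst case,

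$$\frac{\sigma^2}{\varepsilon^2}\left(\frac{K^{3/2}}{\sqrt r}+\frac{\delta K^2}{r}\right)$$

samples, up to a factor $O(\log 2K)$. The lower bound covers all algorithms in this model, including adaptive weights and adaptive schedules. The upper bound comes from PARE (Probe And Reweight under fixed Exposure), which measures many optimal losses at once by training random merges of per-domain models. In contrast, when the law of each reply is continuous in the parameters, there are always fixed weights with which SGD meets each target in expectation from $O(K\sigma^2/\varepsilon^2)$ stationary samples. The trade-off extends to unequal domains up to logarithmic factors.

| Recipe | Samples, in units of $\sigma^2/\varepsilon^2$ | Source |
|---|---|---|
| Stationary mixture, equal weights | $O(K^2)$ | standard SGD bound |
| Stationary mixture, best algorithm | $\widetilde\Theta(K^{3/2})$ | Theorem 1 |
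| $r$ stages, best algorithm | $\widetilde\Theta(K^{3/2}/\sqrt r)$ | Theorem 1 |
| Stationary mixture, weights tuned to the instance | $O(K)$ | Proposition 1 |

**Table 1: With $r$ stages, the worst-case sample cost falls by about $\sqrt r$.** The domains are equally exposed and share a minimizer. The last row assumes a continuous oracle and bounds each domain's expected excess loss.

## 1 Introduction

A pretrained model is expected to be good on many domains at once. Practitioners pursue this with two controls. A data schedule changes the sampled mixture from stage to stage, and loss weights change how much each sample moves the parameters. Li et al. (2026) compare these controls at matched exposure. In their main comparison, a stationary mixture with swept loss weights beats the best scores of both stage orders. They then propose LARE, which sets the weights from running losses to avoid the sweep.

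These findings raise two general questions. Do fixed weights that make a schedule unnecessary always exist? Can some online rule find them at no extra cost? The comparison proved by Li et al. concerns two orthogonal regression domains with tuned rates, and settles neither.

The obstacle is that a running loss does not show how much of it is reducible. Known methods with nearly optimal dependence on $K$ either receive the optimal losses as input (Kretzu et al., 2025) or train a separate reference model on each domain (Zhang et al., 2024). A single model on a mixed stream has neither resource, and the standard guarantee for it is worse by a factor of about $K$.

We answer both questions for convex losses with first-order feedback of finite variance. Our contributions are as follows.

- **Good fixed weights exist.** If the oracle is continuous, then for any target model there are fixed weights with which stationary SGD nearly matches that model on every domain in expectation. The error has no explicit dependence on $K$ (Proposition 1).
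- **Without tuning, a polynomial cost is unavoidable.** For nearly aligned domains in unrestricted dimension, we characterize the minimax sample cost for every number of stages and every exposure vector, up to logarithms (Theorem 1). With a common minimizer and equal domains, one stage costs a factor of about $\sqrt K$ more than tuned weights. Removing this factor requires $\Omega(K)$ stages.
- **Random merging attains the limit.** PARE trains about $\sqrt K$ reference models through each shared query. A leave-one-out inequality controls their interference. In the equal, aligned case this lowers the stationary bound from $K^2$ to $K^{3/2}\log K$ (Section 3).

## 2 Stages Trade Against Samples at Fixed Exposure

We first fix the model. We then compare what tuned weights achieve with what an algorithm can achieve without knowing the instance.

### 2.1 Domains, Exposure, and Stages

**Domains.** Let $\mathbb B$ be the Euclidean unit ball in $\mathbb R^d$, and let $\Pi$ be the projection onto it. Domain $j\in[K]$ has a convex loss $f_j$ on $\mathbb B$, an unknown minimum $f_j^\star$, and a target accuracy $\varepsilon_j>0$. Write

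$$F_j=f_j/\varepsilon_j,\qquad F_j^\star=f_j^\star/\varepsilon_j,\qquad \phi_j=F_j-F_j^\star .$$

A model $w$ meets target $j$ if $\phi_j(w)\le1$. The domains are *$\delta$-aligned* if some $w^\star\in\mathbb B$ has $\phi_j(w^\star)\le\delta$ for all $j$.

**Oracle.** A fresh sample from domain $j$, evaluated at $w\in\mathbb B$, returns a loss $v$ and a gradient $g$ with

$$\mathbb E v=f_j(w),\qquad \mathbb E g\in\partial f_j(w),\qquad \mathbb E\big[v^2+\|g\|^2\big]\le\sigma_j^2\big(1+\phi_j(w)\big). \tag{1}$$

We write $\nabla f_j(w)=\mathbb E g$. The oracle is *continuous* if the law of $(v,g)$ is weakly continuous in $w$.

Condition (1) includes a bounded second moment. It also includes noise variance proportional to the loss, the scaling that motivates LARE. Indeed, if sample losses are nonnegative, $H$-smooth, and at most $B$ on $\mathbb B$, then $v^2+\|g\|^2\le(B+2H)v$. One may then take $\sigma_j^2=(B+2H)\max\{f_j^\star,\varepsilon_j\}$.

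**Algorithms.** Fix a probability vector $p$ of positive exposure shares and a budget $N$. At step $t$, an algorithm uses its history to choose a model $w_t\in\mathbb B$ and a mixture $q_t$. A domain $J_t\sim q_t$ is then drawn, and the algorithm sees $J_t$ and the reply at $w_t$. It finally outputs $\hat w\in\mathbb B$. An *$r$-stage algorithm* satisfies two constraints on every history:

- the mixture changes at most $r-1$ times;
- exposure is capped, with $\sum_t q_{j,t}\le p_jN$ for all $j$.

The algorithm knows $p$, $\delta$, and all $\sigma_j,\varepsilon_j$. Its memory and computation are unlimited. The class contains every loss-weighting rule, combined with any optimizer that acts on losses and gradients. A mixed batch corresponds to repeating the same $w_t$.

The scale of the problem is set by

$$\kappa_j=\sigma_j^2/\varepsilon_j^2,\qquad m_j=\kappa_j/p_j,\qquad M=\|m\|_\infty .$$

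A specialist for domain $j$ needs about $\kappa_j$ samples in the worst case, and $m_j$ is the stream length that supplies them.

### 2.2 Tuned Weights Need No Schedule

For a reply drawn from mixture $q$, and $q_j>0$, define

$$(V_j,G_j)=\frac{\mathbf 1[J=j]}{q_j\varepsilon_j}(v,g),\qquad\text{so that}\qquad \mathbb E\big[V_j^2+\|G_j\|^2\big]\le\frac{\kappa_j}{q_j}\big(1+\phi_j(w)\big). \tag{2}$$

This pair is unbiased for $(F_j(w),\nabla F_j(w))$, and it is nonzero for at most one $j$. Reweighted SGD on the stationary mixture $q=p$ is

$$w_1=0,\qquad w_{t+1}=\Pi\Big(w_t-\eta\sum_j\lambda_jG_{j,t}\Big),\qquad \bar w=\frac1N\sum_{t\le N}w_t. \tag{3}$$

It gives a domain-$j$ sample the loss weight $\lambda_j/(p_j\varepsilon_j)$.

**Proposition 1 (Fixed weights match any model).** *Assume convex losses and a continuous oracle satisfying (1). Fix $u\in\mathbb B$, put $M_u=\max_jm_j(1+\phi_j(u))$, and let $N\ge M_u$. There is a probability vector $\lambda$ such that (3), with $\eta=(M_uN)^{-1/2}$, satisfies*

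$$\mathbb E f_j(\bar w)\le f_j(u)+2\varepsilon_j\sqrt{M_u/N}\qquad\text{for every }j .$$

The proof is in Appendix B.1. No alignment is needed. In particular, $u$ may be the mean endpoint of any data schedule, and then $f_j(u)$ is at most that schedule's expected loss.

If the domains are $\delta$-aligned with $\delta\le1/20$, take $u=w^\star$ and $N\ge200M$. Then $\mathbb E\phi_j(\bar w)\le1/5$, so each target is met with probability at least $4/5$.

### 2.3 Theory: What Stages Buy Without Tuning

The weights in Proposition 1 depend on the unknown instance. Let $N_r^\star$ be the least budget for which some $r$-stage algorithm meets all $K$ targets with probability at least $2/3$, on every $\delta$-aligned convex instance satisfying (1), in every dimension.

**Theorem 1 (Stage–sample trade-off).** *Let $1\le r\le K$, $0\le\delta\le1/20$, and $\varepsilon_j\le\sigma_j/100$ for all $j$. Define*

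$$\Psi_r=\|m\|_\infty+\frac{\|m\|_2}{\sqrt r}+\frac{\delta\|m\|_1}{r}.$$

*There are universal constants $c,C>0$ such that*

$$\frac{c\,\Psi_r}{\log 2K}\le N_r^\star\le C\,\Psi_r\log^{3/2}(2K).$$

*If all $m_j$ are equal, then $c\Psi_r\le N_r^\star\le C\Psi_r\log2K$.*

*The lower bounds hold even if each target need only be met with probability $2/3$ separately. They use only continuous oracles with second moments at most $\sigma_j^2$.*

Taking $m_j=K\sigma^2/\varepsilon^2$ gives the formula in the abstract. The last part of the theorem makes the lower bounds directly comparable with Proposition 1. Appendices B.2–B.5 contain the proof.

In the hard instances, one unknown domain has a lower optimal loss than the others. Testing a domain requires moving in its own direction. A shared penalty of slope $\gamma$ allows at most $\gamma^{-2}$ domains to be tested at one point.

To keep the domains aligned, the penalty must vanish along a hidden path to the special domain's optimum. A steeper penalty therefore blocks more tests, but it also reveals this path sooner. The two effects balance at $\gamma^2=\sqrt{r/K}$.

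## 3 PARE: Probe And Reweight under Fixed Exposure

PARE first estimates the $K$ numbers $F_j^\star$. It then trains the final model by loss reweighting alone. We keep the assumptions of Theorem 1 throughout this section.

### 3.1 From Optimal Losses to Loss Weights

Suppose we have estimates $c_j$ of $F_j^\star$. Let $\psi(x)=1+x+x^2/2$. Run (3) with the time-varying weights

$$\omega_{j,1}=1,\qquad \omega_{j,t+1}=\omega_{j,t}\,\psi\big(\eta(V_{j,t}-c_j)\big),\qquad \lambda_{j,t}=\frac{\omega_{j,t}}{\sum_i\omega_{i,t}}. \tag{4}$$

**Lemma 1 (Reweighting).** *If $|c_j-F_j^\star|\le1/40$ for all $j$, $\eta=10^{-3}/M$, and $N\ge10^6M\log2K$, then $\mathbb E\max_j\phi_j(\bar w)\le1/8$.*

This is the usual stochastic saddle-point method (Nemirovski et al., 2009), with the function $\psi$ of Catoni (2012) to handle heavy tails. The new step is obtaining the $c_j$.

### 3.2 The Random-Merge Probe

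Let $A$ be a set of $k$ domains, and suppose the current mixture satisfies $\kappa_j/q_j\le\mu$ for $j\in A$. Training their specialists one at a time takes about $k\mu$ samples. The probe trains many at once. Set

$$\theta=\tfrac1{320},\qquad \tau=\tfrac\theta{176},\qquad s=\Big\lfloor\min\Big\{\tfrac{\sqrt k}2,\tfrac\tau\delta\Big\}\Big\rfloor,\qquad \Gamma=\mu\Big(\tfrac k{s+1}+9s\Big),\qquad T=\lceil\Gamma/\tau^2\rceil,$$

where $\tau/0=\infty$. Keep one model $x_j$ for each $j\in A$, initially zero. Write $x_S$ for the average of the models indexed by $S$.

**Algorithm 1: Random-merge probe.** In each round $t=1,\dots,T$:

1. Draw fresh uniform subsets $S,S'\subseteq A$ of sizes $s+1$ and $s$. Put $\alpha_j=\frac k{s+1}\mathbf 1[j\in S]$ and $\beta_j=\mathbf 1[j\in S']$.
2. Query $x_S$ to obtain $(V_j,G_j)$. Query $x_{S'}$ to obtain $(V_j',G_j')$, and put $G'=\sum_{i\in A}G_i'$.
3. For each $j\in A$, record $\alpha_jV_j$ and the affine function
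$$\ell_{j,t}(u)=\alpha_j\langle G_j,x_S-u\rangle+3\beta_j\langle G',x_{S'}-u\rangle .$$
4. Put $h_j=\alpha_jG_j+3\beta_jG'$ and update $x_j\leftarrow\Pi(x_j-\frac\tau\Gamma h_j)$.

When $s=0$, omit the second query and all terms containing $\beta_j$. At the end, compute

$$U_j=\frac1T\sum_t\alpha_{j,t}V_{j,t},\qquad \mathrm{gap}_j=\max_{u\in\mathbb B}\frac1T\sum_t\ell_{j,t}(u).$$

Answer $U_j$ for domain $j$ if $\mathrm{gap}_j\le\theta$, and abstain otherwise.

**Lemma 2 (Probe).** *Algorithm 1 uses $O(\mu(\sqrt k+\delta k))$ samples. The expected fraction of abstentions is at most $1/8$. For each $j\in A$, the probability of answering with $|U_j-F_j^\star|>1/40$ is at most $1/8$.*

The difficulty is that $x_j$ receives gradients measured at a merge, which can be far from $x_j$. Convexity bounds the resulting error:

$$\langle\nabla\phi_j(x_S),\,x_S-x_j\rangle\le s\,\phi_j(x_{S\setminus\{j\}})\qquad(j\in S,\ s\ge1). \tag{5}$$

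Because $S$ is fresh, $j$ is a uniformly random outsider to $S\setminus\{j\}$. The right side is thus controlled by the average excess loss of a random merge. The second query trains the models to reduce that quantity.

### 3.3 Assembling the Schedule

PARE sorts the domains by $m_j$ and deals them in turn into $\max\{1,r-1\}$ groups. Each group gets one stage, which samples from $p$ restricted to that group. Within the stage, PARE repeats the probe, takes medians, and removes the domains it has resolved. The last stage samples from $p$ and runs (4). With one group, the mixture never changes. Appendix B.4 gives the details.

## 4 Consequences: Sweeps, Stages, and Remixing

These statements concern the worst case in the model of Theorem 1. The first three take all $m_j$ equal.

**No online rule replaces tuning for free.** For $\delta=0$, tuned weights need $O(M)$ samples, whereas every stationary algorithm needs $\Omega(\sqrt K M)$. An algorithm may restart, so the bound also covers sweeps. A sweep whose runs each use $O(M)$ fresh samples of the mixture, validation included, needs $\Omega(\sqrt K)$ runs.

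**A few stages do not close the gap.** For $\delta=0$, coming within a factor $a$ of the tuned budget requires $\Omega(K/a^2)$ stages. This holds even if each stage is designed after the previous ones are observed.

**Conflict makes stages more valuable.** Once $\delta$ exceeds $\sqrt{r/K}$, the last term of $\Psi_r$ dominates. The cost then falls as $1/r$ instead of $1/\sqrt r$.

**The best stationary exposure follows a two-thirds law.** For $r=1$ and $\delta=0$, the cost is $\|m\|_2$ up to logarithms. It is minimized at $p_j\propto\kappa_j^{2/3}$, with value $(\sum_j\kappa_j^{2/3})^{3/2}$. Tuned weights need only $O(\sum_j\kappa_j)$ samples at $p_j\propto\kappa_j$. Remixing therefore does not remove the gap.

**Inverse-square-root weights give an $\ell_1$ guarantee.** For $\delta=0$, setting every $\lambda_j=1$ in inequality (7) below shows that $O(\|m\|_1)$ samples suffice. When $\varepsilon_j\propto\sigma_j/p_j$ and $\sigma_j^2\propto f_j^\star$, these are the idealized LARE weights $(f_j^\star)^{-1/2}$. Up to logarithms, PARE improves this guarantee to $\|m\|_2$, and tuning improves it to $\|m\|_\infty$.

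## 5 Conclusion

In the convex first-order model with a continuous oracle, suitable fixed weights reproduce the outcome of any data schedule up to statistical error. A schedule still helps an algorithm that does not know those weights, because it exposes each domain's optimal loss. Theorem 1 measures this benefit for nearly aligned domains, up to logarithms, for every number of stages and every exposure vector. The exact trade-off under almost surely bounded gradients remains open, as does the case in which only a constant number of models can be stored.

## Appendix A: Related Work

**Schedules and loss weights.** Our question and the matched-exposure comparison come from Li et al. (2026). Salmani et al. (2025) separate the roles of sampling weights and loss weights in regression. Wen et al. (2026) derive optimal data schedules for SGD on a block-diagonal quadratic. These works analyze particular update rules, whereas our lower bound covers every algorithm in the oracle model.

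**Minimizing the largest excess loss.** Agarwal and Zhang (2022) study this criterion statistically. The closest algorithmic work is Zhang et al. (2024). They estimate each optimal loss with its own model and then solve a saddle-point problem, using $O(K\log K/\varepsilon^2)$ samples when losses and gradients are bounded. PARE follows this two-phase outline, and its many-stage endpoint recovers their rate. Our contribution is the cost when domains must share queries. DoReMi (Xie et al., 2023) uses a trained reference model, and He et al. (2024) approximate excess losses from gradient statistics.

**Aligned objectives and adaptive sampling.** Efroni et al. (2025) introduce aligned multi-objective optimization. Kretzu et al. (2025) obtain rates independent of $K$ with exact gradients and known optimal values. They also prove a lower bound for equal weights with Polyak steps. Haghtalab et al. (2022, 2025) study on-demand sampling and its rounds of adaptivity. There the learner chooses which domain supplies each sample, so the restriction studied here does not arise.

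**Techniques.** Proposition 1 uses the classical fixed-point argument for market equilibrium. Averaged linearizations as accuracy certificates appear in Lan et al. (2012). Hiding a direction in high dimension goes back to Nemirovski and Yudin (1983), and Arjevani et al. (2023) hide gradient components behind rare events. To our knowledge, the random-merge probe, its analysis through (5), and the hard family below are new.

## Appendix B: Theory

We use two standard facts. First, projected descent $x_1=0$, $x_{t+1}=\Pi(x_t-\eta h_t)$ satisfies (Zinkevich, 2003)

$$\sum_t\langle h_t,x_t-u\rangle\le\frac1{2\eta}+\frac\eta2\sum_t\|h_t\|^2\qquad\text{for all }u\in\mathbb B. \tag{6}$$

Second, convexity and (1) give $\phi_j^2\le4\|\nabla F_j\|^2\le4\kappa_j(1+\phi_j)$. Hence each $\phi_j$ is bounded and Lipschitz on $\mathbb B$.

We write $\mathbb E_t$ for expectation given the history before step or round $t$.

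### B.1 Proof of Proposition 1

Let $a_j(\lambda)=\mathbb E\frac1N\sum_t\phi_j(w_t)$ and $d_j(\lambda)=a_j(\lambda)-\phi_j(u)$. At most one $G_j$ is nonzero at each step. So (2), (6) and convexity give, for every $\lambda\ge0$,

$$\sum_j\lambda_jd_j(\lambda)\le\frac1{2\eta N}+\frac\eta2\sum_j\lambda_j^2m_j\big(1+a_j(\lambda)\big). \tag{7}$$

The transition law of (3) is weakly continuous in $(\lambda,w)$. By induction on $t$, so is the law of $w_t$ as a function of $\lambda$. Thus $d(\lambda)$ is continuous.

By Brouwer's theorem, the map sending $\lambda$ to the Euclidean projection of $\lambda+d(\lambda)$ onto the simplex has a fixed point. At that point $\langle d(\lambda),\lambda'-\lambda\rangle\le0$ for every probability vector $\lambda'$. Therefore

$$d^\star:=\max_jd_j(\lambda)=\sum_j\lambda_jd_j(\lambda).$$

If $d^\star>0$, then $m_j(1+a_j)\le M_u(1+d^\star)$. With $e=\sqrt{M_u/N}\le1$, inequality (7) gives $d^\star\le\frac e2+\frac e2(1+d^\star)$. So $d^\star\le2e$ in all cases. Jensen's inequality gives $\mathbb E\phi_j(\bar w)\le a_j(\lambda)$, which completes the proof. ∎

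### B.2 Proof of Lemma 1

Put $\tau_0=\eta M=10^{-3}$, $X_{j,t}=V_{j,t}-c_j$, and $\phi_{j,t}=\phi_j(w_t)$. Then $|\mathbb E_tX_{j,t}-\phi_{j,t}|\le1/40$, and

$$\mathbb E_tX_{j,t}^2\le M(1+\phi_{j,t})+2\phi_{j,t}^2+1\le10M(1+\phi_{j,t}).$$

Let $\bar\phi_j=\frac1N\sum_t\phi_{j,t}$ and $a=\mathbb E\frac1N\sum_{t,j}\lambda_{j,t}\phi_{j,t}$. Inequality (6) at $w^\star$ gives

$$a\le\delta+\frac1{2\eta N}+\frac{\tau_0}2(1+a),\qquad\text{so}\qquad a\le0.052 .$$

Applying $\log(1+x)\le x$ to each increment of $\log\sum_j\omega_{j,t}$ gives

$$\mathbb E\log\sum_j\omega_{j,N+1}\le\log K+\eta N\Big(a+\tfrac1{40}+5\tau_0(1+a)\Big). \tag{8}$$

Next, define

$$Y_j=\prod_t\psi(-\eta X_{j,t})\exp\Big(\eta\,\mathbb E_tX_{j,t}-5\eta\tau_0(1+\phi_{j,t})\Big).$$

Each factor is positive and has conditional mean at most one. Hence $\mathbb EY_j\le1$, and $\mathbb E\max_j\log Y_j\le\log K$ by Jensen's inequality. Since $\psi(x)\psi(-x)=1+x^4/4\ge1$,

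$$\log Y_j\ge-\log\omega_{j,N+1}+\eta N\Big(\bar\phi_j-\tfrac1{40}-5\tau_0(1+\bar\phi_j)\Big).$$

Combining this with (8) yields

$$(1-5\tau_0)\,\mathbb E\max_j\bar\phi_j\le a+\tfrac1{20}+5\tau_0(2+a)+\frac{2\log K}{\eta N}\le0.115 .$$

The claim follows from $\phi_j(\bar w)\le\bar\phi_j$. ∎

### B.3 Proof of Lemma 2

The choice of $s$ gives $s\le k/2$, $s\delta\le\tau$, and $\Gamma\le\mu(7\sqrt k+\delta k/\tau)$. The probe uses at most $2T$ samples, which proves the stated cost.

**Moments and drift.** Define the nonnegative quantities

$$P_{j,t}=\mathbb E_t\big[\alpha_j\phi_j(x_S)\big],\qquad Q_{j,t}=\mathbb E_t\Big[\beta_j\sum_{i\in A}\phi_i(x_{S'})\Big],\qquad Y_j=\frac1T\sum_t(P_{j,t}+Q_{j,t}),$$

with $Q_{j,t}=0$ if $s=0$. We have $\mathbb E_t\alpha_j=1$ and $\mathbb E_t\beta_j=s/k$. By (2),

$$\mathbb E_t\big[\alpha_j^2(V_j^2+\|G_j\|^2)\big]\le\frac{k\mu}{s+1}(1+P_{j,t}),\qquad \mathbb E_t\|3\beta_jG'\|^2\le9\mu(s+Q_{j,t}).$$

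The two bounds sum to at most $\Gamma(1+P_{j,t}+Q_{j,t})$. Consequently, for fixed $u\in\mathbb B$,

$$\max\Big\{\mathbb E_t(\alpha_jV_j)^2,\ \tfrac12\mathbb E_t\|h_j\|^2,\ \tfrac18\mathbb E_t\ell_{j,t}(u)^2\Big\}\le\Gamma(1+P_{j,t}+Q_{j,t}). \tag{9}$$

Let $u_j=w^\star$ if $s\ge1$, and let $u_j$ minimize $f_j$ if $s=0$. In both cases convexity gives

$$\mathbb E_t\ell_{j,t}(u_j)\ge P_{j,t}+3Q_{j,t}-4s\delta\ge P_{j,t}+3Q_{j,t}-4\tau. \tag{10}$$

**The leave-one-out step.** We claim that

$$\sum_{j\in A}\mathbb E_t\,\ell_{j,t}(x_{j,t})\le2\sum_{j\in A}Q_{j,t}. \tag{11}$$

Both sides vanish if $s=0$, so let $s\ge1$. The terms containing $G'$ cancel, because $\sum_{j\in S'}(x_{S'}-x_j)=0$.

For $j\in S$ we have $x_{S\setminus\{j\}}=x_S+(x_S-x_j)/s$. The subgradient inequality at $x_S$, together with $\phi_j(x_S)\ge0$, proves (5). Given $j\in S$, the set $S\setminus\{j\}$ has the law of $S'$ given $j\notin S'$. The latter event has probability at least $1/2$. Therefore

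$$\mathbb E_t\big[\alpha_j\langle G_j,x_S-x_j\rangle\big]\le s\,\mathbb E_t\big[\phi_j(x_{S'})\mid j\notin S'\big]\le2s\,\mathbb E_t\phi_j(x_{S'}).$$

Summing over $j$ proves (11), since $\sum_jQ_{j,t}=s\,\mathbb E_t\sum_i\phi_i(x_{S'})$.

**The average gap is small.** Let $P$ and $Q$ be the expectations of $P_{j,t}$ and $Q_{j,t}$, averaged over $j$ and $t$. Let $R=\frac1k\sum_j\mathbb E\,\mathrm{gap}_j$. Observe that

$$\ell_{j,t}(u)=\langle h_{j,t},x_{j,t}-u\rangle+\ell_{j,t}(x_{j,t}).$$

Bound $R$ from above using (6), (9) and (11), and from below using (10):

$$P+3Q-4\tau\le R\le\frac\tau2+\tau(1+P+Q)+2Q .$$

It follows that $P+Q\le6\tau$ and $R\le14\tau$.

**Few domains abstain.** Define the martingale averages

$$\xi_j=\frac1T\sum_t\big(\ell_{j,t}(u_j)-\mathbb E_t\ell_{j,t}(u_j)\big),\qquad \zeta_j=U_j-F_j^\star-\frac1T\sum_tP_{j,t}.$$

By (9), both $T\xi_j$ and $T\zeta_j$ have predictable quadratic variation at most $8\Gamma T(1+Y_j)$. By (10),

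$$\mathrm{gap}_j\ge Y_j-4\tau+\xi_j. \tag{12}$$

The average of $\mathbb E\xi_j^2$ over $j$ is at most $8\tau^2(1+6\tau)\le16\tau^2$. So the negative part of $\mathrm{gap}_j$ has average expectation at most $8\tau$, and the positive part at most $22\tau$. By Markov's inequality, the expected fraction of abstentions is at most $22\tau/\theta=1/8$.

**Answers are accurate.** Let $Z_t$ be a square-integrable martingale with $Z_0=0$ and predictable quadratic variation $v_t$. For any $b>0$,

$$\mathbb E_t\frac{Z_t^2}{(b+v_t)^2}=\frac{Z_{t-1}^2+v_t-v_{t-1}}{(b+v_t)^2}\le\frac{Z_{t-1}^2}{(b+v_{t-1})^2}+\frac1{b+v_{t-1}}-\frac1{b+v_t}.$$

Summing gives $\mathbb E[Z_T^2/(b+v_T)^2]\le1/b$. With $b=8\Gamma T$, this shows that $\xi_j/(2+Y_j)$ and $\zeta_j/(2+Y_j)$ have second moments at most $8\tau^2$. Thus, except with probability $16\tau^2/\theta^2<1/8$,

$$|\xi_j|,\ |\zeta_j|\le\theta(2+Y_j).$$

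On this event, $\mathrm{gap}_j\le\theta$ and (12) imply $Y_j\le(3\theta+4\tau)/(1-\theta)\le4\theta$. Hence

$$|U_j-F_j^\star|\le Y_j+\theta(2+Y_j)\le8\theta=1/40 .\qquad∎$$

### B.4 Proof of the Upper Bound in Theorem 1

**Resolving one set.** Put $L=\lceil32\log(20K)\rceil$. A *pass* runs the probe $L$ times independently on the current set $A$. A domain with at least $L/2$ answers is removed from $A$, and its $c_j$ is the median answer. Passes continue until $A$ is empty. The algorithm aborts if a pass fails to halve $A$.

Condition on the history before a pass. By Lemma 2 and Hoeffding's inequality, each of the following events has probability at most $e^{-L/32}$:

- the fraction of abstentions, averaged over the $L$ runs, exceeds $1/4$;
- a given domain receives at least $L/4$ inaccurate answers.

If none occurs, the set halves and every new $c_j$ is within $1/40$ of $F_j^\star$. The costs of successive passes are bounded by a geometric series, with total $O(L\mu(\sqrt k+\delta k))$.

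We apply this procedure to disjoint sets covering $[K]$. There are at most $2K$ domain–pass pairs and at most $2K$ passes. The total failure probability is therefore at most $4Ke^{-L/32}\le1/5$.

**Resolving one group.** Let $r'=\max\{1,r-1\}\ge r/2$. Sort $m_1\ge\dots\ge m_K$ and form the groups $I=\{i,i+r',i+2r',\dots\}$ for $i\le r'$. Every member after the first is the smallest of the $r'$ consecutive entries ending at it, and these blocks are disjoint. Hence

$$\|m_I\|_2^2\le M^2+\|m\|_2^2/r',\qquad \|m_I\|_1\le M+\|m\|_1/r'. \tag{13}$$

The stage for $I$ uses $q_j=p_j/p(I)$ on $I$, where $p(I)=\sum_{j\in I}p_j$. Thus $\kappa_j/q_j=p(I)m_j$.

Split $I$ into classes on which $m_j/\|m_I\|_\infty\in(2^{-a-1},2^{-a}]$, for $a=0,1,\dots$, and resolve the classes one after another. Let $k_a$ be their sizes. Use Cauchy–Schwarz for $a\le\log_2K$ and a geometric sum for larger $a$ to get

$$\sum_a2^{-a}\|m_I\|_\infty\sqrt{k_a}\le2\sqrt{1+\log_2K}\,\|m_I\|_2+2\|m_I\|_\infty .$$

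Also $\sum_a2^{-a}\|m_I\|_\infty k_a\le2\|m_I\|_1$. By (13), the stage uses $O(p(I)\Psi_r\log^{3/2}(2K))$ samples. If all $m_j$ are equal, there is one class and the bound is $O(p(I)\Psi_r\log2K)$.

**Exposure and the last stage.** For $N$ as in the theorem and $C$ large, the stage for $I$ has length at most $p(I)N/2$. It therefore uses exposure at most $p_jN/2$ for each $j\in I$.

The last stage runs (4) on $p$ for $\lfloor N/2\rfloor$ steps, so the exposure caps hold. There are at most $r$ stages. By Lemma 1 and Markov's inequality, the overall failure probability is at most $1/5+1/8<1/3$. ∎

### B.5 Proof of the Lower Bound in Theorem 1

Fix an $r$-stage algorithm with budget $N$ that meets each target with probability at least $2/3$. We specify instances by their normalized losses $F_i$, and divide the replies of domain $i$ by $\varepsilon_i$. Recall that $\kappa_i\ge10^4$.

**Masked oracles.** Take continuously differentiable losses $F_i$ and reference losses $F_i^0$. At a query point, write

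$$Z_i=(F_i,\nabla F_i),\qquad Z_i^0=(F_i^0,\nabla F_i^0),\qquad \Delta_i=Z_i-Z_i^0,\qquad \pi_i=\min\{1,2\|\Delta_i\|^2/\kappa_i\}.$$

With probability $\pi_i$, the oracle returns $Z_i^0+\Delta_i/\pi_i$, and we call this a *leak*. Otherwise it returns $Z_i^0$. The reply has mean $Z_i$ and variance at most $\kappa_i/2$, and its law is weakly continuous. If $\|Z_i\|^2\le\kappa_i/2$, its second moment is at most $\kappa_i$.

The *reference run* is the run in which every reply is $Z_i^0$. Couple each instance with it by sharing all other randomness. The two runs agree until the first leak, and they have the same output if no leak occurs.

**The term $\|m\|_\infty$.** In dimension one, give a domain with $m_j=M$ the loss $2w$ or $-2w$. All other losses and all reference losses are zero. Both instances have a common minimizer, and no output meets target $j$ in both.

Here $\|\Delta_j\|^2\le8$, so a leak has probability at most $16p_jN/\kappa_j=16N/M$. Thus $2/3\le1/2+16N/M$, and

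$$N\ge M/96. \tag{14}$$

**The hard family.** Sort $m_1\ge\dots\ge m_K$ and fix $k\le K$ with $k\ge\max\{64,r\}$. Domains after the $k$-th have zero loss. Let $\gamma\in[0,1]$ and $0<\nu\le1/200$, and write $w=(y,x)\in\mathbb R^k\times\mathbb R^D$. Let $B_1$ be the $\ell_1$ unit ball in $\mathbb R^k$. Define the smoothed hinge

$$\chi(z)=\begin{cases}0,&z\le0,\\ z^2/(2\nu),&0\le z\le\nu,\\ z-\nu/2,&z\ge\nu.\end{cases}$$

It is convex and nondecreasing, and $z-\nu/2\le\chi(z)\le\max\{z,0\}$. For $j\in[k]$ and $a\in\mathbb R$, define the shared penalty

$$W_j(y,a)=\frac\delta8+\chi\big(\mathrm{dist}(y,B_1)\big)+\gamma\sqrt{\nu^2+\|y-ae_j\|^2}+\nu(2-6a).$$

Its value $W(y)$ at $a=0$ does not depend on $j$. Put $b_{ij}=\frac12\mathbf 1[i=j]$. For $i\in[k]$, the losses of instance $(j,l)\in[k]\times[D]$ and of the reference are

$$F_i^{(j,l)}(y,x)=8\Big[\chi\big(W_j(y,x_l)-y_i+b_{ij}\big)-b_{ij}\Big],\qquad F_i^0(y,x)=8\chi\big(W(y)-y_i\big).$$

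All are convex and continuously differentiable. On $\mathbb B$, their absolute values are at most $32$ and their gradient norms are at most $28$. So $\|Z_i\|^2,\|Z_i^0\|^2\le2000\le\kappa_i/2$, and the masked oracles are valid.

**The instances are aligned.** Let $w^\star=(e_j/2,e_l/2)\in\mathbb B$. At this point $y_i=b_{ij}$ and $W_j\le\delta/8$, so $F_i^{(j,l)}(w^\star)\le\delta-8b_{ij}$. Since $F_i^{(j,l)}\ge-8b_{ij}$ everywhere, the instance is $\delta$-aligned.

**One output serves few instances.** On $\mathbb B$ we have $W_j\ge\delta/8-4\nu$. In instance $(j,l)$, therefore,

$$\phi_j(w)\ge F_j^{(j,l)}(w)-F_j^{(j,l)}(w^\star)\ge4-36\nu-8y_j .$$

Meeting target $j$ requires $y_j>1/3$. Any output satisfies this for at most eight indices $j$.

**One query tests few domains.** Say that $y$ *tests* $j$ if $W(y)-y_j<\nu$. This implies

$$y_j>\delta/8+\mathrm{dist}(y,B_1)+\gamma\|y\| .$$

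So $y_j>\gamma\|y\|$, and the nearest point of $B_1$ to $y$ has $j$-th coordinate above $\delta/8$. The number of tested domains is thus at most

$$n=\min\{\gamma^{-2},\,8/\delta\}.$$

**An instance differs little from the reference.** First take $x_l=0$. Suppose that $i\ne j$, or that $j$ is not tested. Then $F_i^{(j,l)}$ and $F_i^0$ have the same value and the same $y$-gradient. For $i=j$, this holds because $\chi$ is affine with slope one on $[\nu,\infty)$.

The only remaining difference is the $x_l$-derivative. Its size is at most $8(\gamma\sqrt{t_j}+6\nu)$, where

$$t_j=\frac{y_j^2}{\nu^2+\|y\|^2},\qquad \sum_jt_j\le1 .$$

In the remaining case, where $i=j$ is tested, we use $\|\Delta_i\|^2\le8000$.

The vector $Z_i^{(j,l)}$ depends on $x$ only through $x_l$. It is Lipschitz in $x_l$, with a constant $\Lambda$ that depends only on $\nu$. Hence, for a universal $C_1$ and every $w\in\mathbb B$,

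$$\|\Delta_i^{(j,l)}(w)\|^2\le C_1\Big(\gamma^2t_j+\nu^2+\mathbf 1[i=j,\ y\text{ tests }j]\Big)+2\Lambda^2x_l^2. \tag{15}$$

**Few stages emphasize few domains.** In the reference run, put $\rho_{i,t}=q_{i,t}/\kappa_i$ and $\rho_t=\sum_{i\le k}\rho_{i,t}$. The exposure caps give

$$\sum_t\rho_t\le\sum_{i\le k}N/m_i\le kN/m_k. \tag{16}$$

Call $j\in[k]$ *heavy* at time $t$ if $\rho_{j,t}>(8r/k)\rho_t$. Each mixture has at most $k/(8r)$ heavy domains. So at most $k/8$ domains are ever heavy.

**Combining the bounds.** If the algorithm meets target $j$ in instance $(j,l)$, then one of three events occurs:

1. domain $j$ is heavy at some time in the reference run;
2. the reference output has $y_j>1/3$;
3. the first leak occurs at a time when $j$ is not heavy.

Average over uniform $(j,l)$. The first two events have total probability at most $1/8+8/k\le1/4$.

Heaviness at time $t$ is determined before $J_t$ is drawn. So the third event has average probability at most

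$$\mathbb E\sum_t\frac1{kD}\sum_{j,l}\mathbf 1[j\text{ not heavy at }t]\sum_{i\le k}2\rho_{i,t}\|\Delta_i^{(j,l)}(w_t)\|^2,$$

where the expectation is over the reference run. By (15), (16) and $\sum_lx_l^2\le1$, this is at most

$$\frac{2kN}{m_k}\left(\frac{C_1\gamma^2}k+\frac{8C_1rn}{k^2}+C_1\nu^2+\frac{2\Lambda^2}D\right).$$

Choose $\nu$ small and then $D$ large, so that the last two terms contribute at most $1/6$. Success probability $2/3$ then forces

$$\frac{2C_1N}{m_k}\Big(\gamma^2+\frac{8rn}k\Big)\ge\frac14 .$$

Taking $\gamma^2=\sqrt{r/k}$ gives $N\ge m_k\sqrt{k/r}/(72C_1)$. If $\delta>0$, taking $\gamma=0$ gives $N\ge\delta km_k/(512C_1r)$.

For $k<\max\{64,r\}$, bounds of the same form follow from (14). Thus, for a universal $c'>0$,

$$N\ge c'\,m_k\Big(\sqrt{k/r}+\delta k/r\Big)\qquad\text{for every }k\in[K]. \tag{17}$$

If all $m_j$ are equal, take $k=K$ and combine with (14). In general, solve (17) for $m_k$ and sum over $k$:

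$$\frac{\|m\|_2}{\sqrt r}\le\frac N{c'}\sqrt{1+\log K},\qquad \frac{\delta\|m\|_1}r\le\frac N{c'}(1+\log K).$$

Together with (14), this proves the lower bound. ∎

**Scope of the argument.** Theorem 1 is a worst-case result for convex population losses, and it does not predict the size of the effect in language models. The hard instances are high-dimensional, and their noise has finite variance but rare large values. We do not claim the same lower bound for bounded gradients or for individually convex sample losses. The bound also relies on each sample being evaluated once, before its domain is known. Routing samples to per-domain reference models avoids it. Finally, PARE stores up to $K$ models while probing and updates after every one or two samples. We have not optimized its constants.
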